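\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,xspace}

\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dq}{\textsf{DualQuery}\xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Dual Query without Regret:\\ Privacy and Accuracy from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the privacy and accuracy theorems for
\dq, the query release algorithm of Gaboardi, Gallego Arias, Hsu, Roth and Wu.
For accuracy, we bound the probability of each possible output by a telescoping
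product and sum over the inaccurate outputs. The argument needs no regret bound,
no minimax theorem, and no guarantee that the sampled queries resemble the
distribution they come from. It rests on one elementary inequality, which also
gives privacy. The algorithm is unchanged, and the bounds are at least as strong
as the original ones, constants included.
\end{abstract}

\section{Introduction}

Analysts often need many statistics about people whose records cannot be
published. \emph{Private query release} asks for accurate answers to such
queries under differential privacy, ideally in the form of a synthetic database.
Many algorithms for this task store a weight for every possible record, which is
out of reach when records have many attributes.

The \dq algorithm of \citet{DQ} stores a weight for every query instead. In each
round it samples some queries, asks a non-private solver for a record that does
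well on the sample, and reweights. The main result of \citep{DQ} is that this
procedure is both private (Theorems 4.2 and 4.3 there) and accurate
(Theorem 4.6). For $n$ records from a universe $\cX$ and a query class $\cQ$,
these theorems give $(\eps,\delta)$-privacy and, with probability $1-\beta$,
error
\begin{equation}\label{eq:rate}
  O\left(\frac{\log^{1/2}|\cQ|\,\log^{1/6}(1/\delta)\,\log^{1/6}(2|\cX|T/\beta)}
  {(n\eps)^{1/3}}\right),
\end{equation}
where $T$ is the number of rounds (Remark 4.7 there).

The original accuracy proof has three layers. A sampling lemma shows that in
every round the sampled queries approximate the query distribution on every
record. A theorem of \citet{FS96}, which rests on the regret bound for
multiplicative weights, then yields an approximate equilibrium of a zero-sum
game. Finally, the value of the game is computed to show that such an equilibrium
is an accurate database. Privacy is proved with a separate set of tools: the
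exponential mechanism \citep{MT07} and the composition theorems \citep{DRV10}.

We replace the three layers by one observation. A candidate record defines a
bounded function $f$ on queries. If the record is chosen, the total weight is
multiplied by $\E[e^{f}]$. The chance that it is chosen from $s$ samples is at
most about $\E[e^{-f}]^s$. These two expectations are nearly reciprocal, so
\emph{a record that multiplies the total weight by $r$ is chosen with probability
at most about $r^{-s}$}. Over the rounds these bounds telescope, and an
inaccurate output, whose final weight is huge, is therefore very unlikely.

Beyond Markov's inequality and a union bound, the only tool in this paper is
Lemma~\ref{lem:moment}. It has a three-line proof and serves for both privacy and
accuracy.

\subsection*{Related work}

The view of query release as a game is due to \citet{HRU13}. The closest later
analysis we know is that of \citet{VTBSW20}, who improve the rate by modifying
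\dq to reuse samples. Their analysis follows the original one in outline.
\citet{GGP24} treat related sampling algorithms through mirror descent.
\citet{Fit26} and \citet{Zou26} study the likelihood of a whole transcript for
the primal algorithm, which keeps weights on records, in order to obtain pure
privacy. The accuracy of that algorithm is still derived from a regret bound.

Our ingredients are classical. Tracking the total weight is the usual way to
analyze multiplicative weights \citep{LW94,FS96}, and \citet{GK95} and
\citet{You95} apply such potentials directly to games and to packing problems.
Applying Markov's inequality to an exponential is the first step of every
Chernoff bound. The union bound over small databases comes from \citet{BLR13}.

Lemma~\ref{lem:moment} is a form of Hoeffding's lemma \citep{Hoe63}. It is known
in privacy as the fact that the exponential mechanism satisfies concentrated
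differential privacy \citep{CR21,RS21}. Our privacy proof is the moment argument
of that literature \citep{DR16,BS16}, written out for \dq, and we claim no new
idea in it. The contribution is the accuracy proof, which uses the same lemma to
make the probabilities of the solver's choices telescope. We have not seen this
argument elsewhere.

\section{Differential privacy background}

Let $\cX$ be a finite universe of records. A database is a tuple $D\in\cX^n$, and
two databases are \emph{neighbors} if they differ in one entry. Logarithms are
natural.

\begin{definition}[\citet{DMNS06}]
A randomized algorithm $M$ is $(\eps,\delta)$-\emph{differentially private} if
$\Pr[M(D)\in S]\le e^{\eps}\Pr[M(D')\in S]+\delta$ for all neighbors $D,D'$ and
all sets $S$ of outputs.
\end{definition}

\begin{definition}
A \emph{linear query} is a function $q\colon\cX\to[0,1]$. Its answer $q(D)$ is the
average of $q$ over the entries of $D$.
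\end{definition}

Thus $|q(D)-q(D')|\le 1/n$ for neighbors. As in \citep{DQ}, we fix a finite class
$\cQ$ of at least two linear queries that is closed under the negation
$q\mapsto 1-q$. The error of a synthetic database $Y$ is then
\[
  \err(Y)=\max_{q\in\cQ}|q(Y)-q(D)|=\max_{q\in\cQ}\,\bigl(q(Y)-q(D)\bigr).
\]

\section{The moment inequality}

\begin{lemma}\label{lem:moment}
Let $f$ be a random variable taking finitely many values, all in $[-c,c]$. For
every $\lambda>0$,
\[
  \E[e^{\lambda f}]\cdot\E[e^{-f}]^{\lambda}\le e^{\lambda(\lambda+1)c^2/2}.
\]
\end{lemma}

\begin{proof}
The function $g(u)=\log\E[e^{uf}]-c^2u^2/2$ is concave, because
\[
  g''(u)=\frac{\E[f^2e^{uf}]}{\E[e^{uf}]}
  -\left(\frac{\E[fe^{uf}]}{\E[e^{uf}]}\right)^2-c^2\le 0 .
\]
Hence $g(\lambda)+\lambda g(-1)\le(1+\lambda)g(0)=0$, which is the claim.
\end{proof}

Accuracy uses only the case $\lambda=1$. That case also follows from the AM--GM
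inequality:
\begin{equation}\label{eq:recip}
  \E[e^{f}]\cdot\E[e^{-f}]\le\E[\cosh f]^2\le\cosh^2 c\le e^{c^2}.
\end{equation}

\section{Dual query release}

Algorithm~\ref{alg:dq} is Algorithm 2 of \citep{DQ}, with the multiplicative
updates written in closed form and the parameters left free. Given targets
$\alpha,\beta\in(0,1)$, the original settings are
\begin{equation}\label{eq:params}
  \eta=\tau=\frac{\alpha}{4},\qquad
  T=\frac{16\log|\cQ|}{\alpha^2},\qquad
  s=\frac{48\log(2|\cX|T/\beta)}{\alpha^2},
\end{equation}
where we round $T$ and $s$ up to integers. The solver may be randomized and may
use all samples and records produced so far, but it has no other access to $D$.

\begin{algorithm}[h]
\caption{\dq \citep{DQ}}\label{alg:dq}
\begin{algorithmic}
\STATE \textbf{Parameters:} integers $T,s\ge1$, step size $\eta>0$, solver
tolerance $\tau\ge0$.
\STATE \textbf{Input:} database $D\in\cX^n$ and query class $\cQ$.
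\FOR{$t=1,\dots,T$}
\STATE Draw $q^t_1,\dots,q^t_s$ independently from the distribution
\[
  Q^t(q)=\frac{1}{Z_t}\exp\Bigl(\eta\sum_{i<t}\bigl(q(x^i)-q(D)\bigr)\Bigr)
\]
on $\cQ$, where the \emph{total weight} $Z_t$ is the normalizing sum.
\STATE Let $\tilde q=\frac1s\sum_j q^t_j$. Obtain from the solver a record $x^t$
with $\tilde q(x^t)\le\min_{x\in\cX}\tilde q(x)+\tau$.
\ENDFOR
\STATE \textbf{Output:} $\widehat D=(x^1,\dots,x^T)$.
\end{algorithmic}
\end{algorithm}

\subsection*{Privacy}

We show that the whole transcript of samples and records is private. Let $P$ and
$P'$ be its distributions on neighbors $D$ and $D'$. For fixed earlier records,
replacing $D$ by $D'$ turns $Q^t(q)$ into
$Q^t(q)e^{-h_t(q)}/\E_{Q^t}[e^{-h_t}]$, where
\[
  h_t(q)=\eta(t-1)\bigl(q(D')-q(D)\bigr),\qquad |h_t|\le c_t:=\eta(t-1)/n .
\]
The solver contributes the same factors to $P$ and $P'$. So the two distributions
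have the same support, and on it
\begin{equation}\label{eq:ratio}
  R:=\frac{P}{P'}=\prod_{t=1}^T\prod_{j=1}^s
  \Bigl(e^{h_t(q^t_j)}\,\E_{Q^t}[e^{-h_t}]\Bigr).
\end{equation}

\begin{theorem}\label{thm:pure}
\dq is $(\eps,0)$-differentially private for $\eps=\eta T(T-1)s/n$.
\end{theorem}

\begin{proof}
Each factor in \eqref{eq:ratio} is at most $e^{2c_t}$, and $2s\sum_tc_t=\eps$.
\end{proof}

\begin{theorem}\label{thm:approx}
Let $\delta\in(0,1)$ and $\rho=s\eta^2(T-1)^3/(2n^2)$. Then \dq is
$(\eps,\delta)$-differentially private for $\eps=\rho+2\sqrt{\rho\log(1/\delta)}$.
\end{theorem}

\begin{proof}
If $T=1$ then $R=1$, so assume $T>1$ and put $\lambda=\sqrt{\log(1/\delta)/\rho}$.
Under $P$, given everything before the draw of $q^t_j$, the $\lambda$th power of
its factor in \eqref{eq:ratio} has mean at most $e^{\lambda(\lambda+1)c_t^2/2}$, by
Lemma~\ref{lem:moment}. Averaging out the draws from last to first, and using
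$\frac s2\sum_tc_t^2\le\rho$, we get $\E_P[R^\lambda]\le e^{\lambda(\lambda+1)\rho}$.
By Markov's inequality,
$P(R>e^\eps)\le e^{\lambda(\lambda+1)\rho-\lambda\eps}=\delta$. So every event $S$
satisfies
\[
  P(S)\le P(S\cap\{R\le e^\eps\})+\delta\le e^\eps P'(S)+\delta.\qedhere
\]
\end{proof}

Theorem~\ref{thm:pure} is exactly Theorem 4.2 of \citep{DQ}. With $c=c_T$ and
$k=s(T-1)$, the privacy cost in Theorem 4.3 of \citep{DQ} is
\begin{equation}\label{eq:old}
  2c\sqrt{2k\log(1/\delta)}+2ck(e^{2c}-1).
\end{equation}
Theorem~\ref{thm:approx} gives $c\sqrt{2k\log(1/\delta)}+kc^2/2$, which is at most
half as much.

\subsection*{Accuracy}

\begin{theorem}\label{thm:acc}
Let $\beta\in(0,1)$. With probability at least $1-\beta$, the output of \dq
satisfies
\begin{equation}\label{eq:acc}
  \err(\widehat D)\le\tau+\eta+\frac{\log|\cQ|}{\eta T}
  +\frac{\log|\cX|+\frac1T\log(1/\beta)}{\eta s}.
\end{equation}
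In particular, this bound is at most $\alpha$ if $\eta=\tau=\alpha/4$,
$T\ge16\log|\cQ|/\alpha^2$ and $s\ge16\log(|\cX|/\beta)/\alpha^2$, and hence for
the settings \eqref{eq:params}.
\end{theorem}

\begin{proof}
Fix a possible output $Y=(x^1,\dots,x^T)$. It determines every $Q^t$ and $Z_t$,
including those for $t=T+1$. With $f_t(q)=\eta(q(x^t)-q(D))\in[-\eta,\eta]$, we
have
\[
  Z_1=|\cQ|,\qquad \frac{Z_{t+1}}{Z_t}=\E_{Q^t}[e^{f_t}],\qquad
  Z_{T+1}=\sum_{q\in\cQ}e^{\eta T(q(Y)-q(D))}\ge e^{\eta T\err(Y)}.
\]
Let $p_t$ be the probability that round $t$ returns $x^t$, given that the earlier
rounds returned $x^1,\dots,x^{t-1}$. A minimum is at most an average, so
$\min_x\tilde q(x)\le\tilde q(D)$. The solver can therefore return $x^t$ only if
$\sum_jf_t(q^t_j)\le s\eta\tau$. Applying Markov's inequality to the product of
independent variables $\prod_je^{-f_t(q^t_j)}$, and then \eqref{eq:recip}, gives
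\[
  p_t\le\Bigl(e^{\eta\tau}\,\E_{Q^t}[e^{-f_t}]\Bigr)^s
  \le\Bigl(e^{\eta\tau+\eta^2}\,\frac{Z_t}{Z_{t+1}}\Bigr)^s .
\]
The product over $t$ telescopes:
\begin{equation}\label{eq:point}
  \Pr[\widehat D=Y]=\prod_{t=1}^Tp_t\le|\cQ|^s\,e^{-\eta sT(\err(Y)-\tau-\eta)}.
\end{equation}
If $\err(Y)$ exceeds the bound in \eqref{eq:acc}, this is less than
$\beta/|\cX|^T$, and there are at most $|\cX|^T$ such $Y$. This proves
\eqref{eq:acc}. For the stated parameters, each of its four terms is at most
$\alpha/4$.
\end{proof}

This contains Theorem 4.6 of \citep{DQ}. It remains to express the error in terms
of the privacy budget.

\begin{corollary}\label{cor:rate}
Let $\alpha,\beta,\delta\in(0,1)$, $0<\eps\le48\log(1/\delta)$ and
$\ell\ge\log(2|\cX|/\beta)$, and suppose that
\[
  \alpha\ge\frac{8\log^{1/2}|\cQ|\,\log^{1/6}(1/\delta)\,\ell^{1/6}}{(n\eps)^{1/3}}.
\]
With $\eta=\tau=\alpha/4$, $T=\lceil\log|\cQ|/\eta^2\rceil$ and
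$s=\lceil\ell/\eta^2\rceil$, \dq is $(\eps,\delta)$-differentially private and has
error at most $\alpha$ with probability at least $1-\beta$.
\end{corollary}

\begin{proof}
Accuracy is Theorem~\ref{thm:acc}. Since $T-1\le\log|\cQ|/\eta^2$ and
$s\le2\ell/\eta^2$,
\[
  \rho\le\frac{\ell\log^3|\cQ|}{\eta^6n^2}\le\frac{\eps^2}{64\log(1/\delta)}.
\]
The privacy cost in Theorem~\ref{thm:approx} is then at most $3\eps/4+\eps/4$.
\end{proof}

Taking $\ell=3\log(2|\cX|T/\beta)$ gives the original settings \eqref{eq:params}
and the rate \eqref{eq:rate}. Taking $\ell=\log(2|\cX|/\beta)$ removes $T$ from
that rate. A condition $\eps=O(\log(1/\delta))$ is also implicit in Remark 4.7 of
\citep{DQ}, which absorbs the second term of \eqref{eq:old} into the first.
Theorems~\ref{thm:pure}--\ref{thm:acc} need no such condition.

\section{Discussion and conclusion}

We have derived the guarantees of \dq from a single inequality. The saving goes
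beyond dropping the language of games. Without that language, the original proof
still makes two separate estimates, which meet at the mean $\E_{Q^t}[f_t]$.
Uniform convergence of the samples bounds this mean in every round, and the regret
analysis turns those bounds into a bound on the error. Inequality
\eqref{eq:recip} links the chance of a choice directly to its effect on the total
weight, so neither estimate is needed. No individual round has to succeed, which
is why the factor $T$ disappears from the logarithm in the sample size.

The bound \eqref{eq:point} also explains why the algorithm works. Up to a factor
that does not depend on $Y$, its right side is $e^{-\eta sT\err(Y)}$. This is the
form of the weight that the mechanism of \citet{BLR13} assigns to a small database
$Y$. Thus \dq, which builds its output one record at a time, is accurate by the
same counting argument as a mechanism that ranges over all small databases. Our
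proof does not improve the exponent $1/3$ in \eqref{eq:rate}; the exponent $2/5$
of \citet{VTBSW20} is obtained by changing the algorithm.

\end{document}
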